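\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tA}{\tilde A}
\newcommand{\ta}{\tilde a}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\train}{\mathrm{train}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lmin}{L_n^{\min}}

\begin{document}

\title{Vertex Classification under Arbitrary Contamination\\ of Almost All Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Occlusion and linkage reversion contaminate a graph by altering the edges among an unknown set of vertices. We let an adversary who knows the graph and all labels replace these edges arbitrarily, and we determine how much of this contamination vertex classification can withstand. Let $\alpha$ be the fraction of vertices outside the contaminated set, and let $\Delta$ be the scale of the degrees. The Bayes error of the uncontaminated model is attainable for every latent position model if and only if $\alpha\Delta\to\infty$. A polynomial-time classifier with no dimension or tuning parameter attains it when $\alpha^2\Delta\to\infty$ and $\alpha=n^{-o(1)}$, and so at every fixed contamination rate below one. If noisy sparse parities are hard to learn, no polynomial-time classifier does so when $\alpha$ is polynomially small. For stochastic blockmodels we find the minimax error exponent and attain it by $\ell 1$ minimization. The exponent is the smaller of the Chernoff information in the uncontaminated edges and $\log\Delta$.
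\end{abstract}

\begin{IEEEkeywords}
vertex classification, robustness, adversarial contamination, latent position model, stochastic blockmodel, universal consistency, minimax error, sparse representation.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}
Errors in network data are often confined to the edges inside a group of vertices. One region of a connectome may be badly imaged, or a group of accounts may hide and fabricate the links among its members. The analyst does not know the group, and must classify vertices both inside and outside it.

Chen, Shen, Vogelstein and Priebe \cite{chen} modeled this situation by selecting vertices at random and either erasing the edges among them (occlusion) or complementing those edges (linkage reversion). They sought a classifier that needs no model dimension and remains accurate under heavy contamination. Their sparse representation classifier works well in experiments. Its guarantee, however, concerns stochastic blockmodels whose parameters satisfy an inequality, and it applies to contaminated graphs because these two procedures happen to turn one blockmodel into another. This leaves open whether accurate classification is possible when the contamination has no model, and how much of the graph must be left intact.

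We answer both questions. An adversary may place any graph on the selected vertices. Write $\alpha$ for the fraction of vertices that are not selected and $\Delta$ for the degree scale, so that a vertex has on the order of $\alpha\Delta$ unselected neighbors. We prove the following.
\begin{itemize}
\item The Bayes error of the uncontaminated model is attainable for all link functions and all label distributions exactly when $\alpha\Delta\to\infty$. In a dense graph it suffices that a diverging number of vertices, of unknown identity, be left alone (Theorem~\ref{thm:stat}).
\item It is attainable in polynomial time at every fixed contamination rate below one and every diverging degree, with no knowledge of the model. The same classifier allows $\alpha\to0$, provided that $\alpha^2\Delta\to\infty$ and $\alpha=n^{-o(1)}$ (Theorem~\ref{thm:poly}). Polynomially small $\alpha$ is computationally hard (Theorem~\ref{thm:hard}).
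\item For blockmodels, the minimax error is $\exp(-(1+o(1))\min\{\alpha nJ,\log\Delta\})$, where $J$ is an explicit Chernoff divergence. An $\ell1$ classifier attains this rate (Theorem~\ref{thm:sbm}).
\end{itemize}

Section~\ref{sec:bg} sets up the framework and reviews earlier work. Section~\ref{sec:mot} defines the contamination model and bounds its effect from below. Section~\ref{sec:main} presents the classifiers and the theorems, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{Background and Framework}\label{sec:bg}
\subsection{Vertex Classification in Latent Position Graphs}
Write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on $n$.

\begin{definition}\textbf{Latent Position Model (LPM)} \normalfont
A model consists of a distribution $F_{XY}$ on $\cX\times[K]$, where $\cX$ is a standard Borel space, and a symmetric measurable link function $W:\cX^2\to[0,1]$. Let $\rho=\rho_n\in(0,1]$, and draw $(X_i,Y_i)$, $i\in[n]$, independently from $F_{XY}$. Given these, the symmetric hollow adjacency matrix $A$ has independent entries
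\[
A_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho W(X_i,X_j),\qquad i<j .
\]
We set $P_{ii}=0$ and $\Delta=n\rho$. Throughout, the model is fixed and $\Delta\to\infty$.
\end{definition}

No rank, definiteness or smoothness is assumed of $W$. Let $F$ be the law of $X$. The graph depends on a position $x$ only through its \emph{profile} $w_x=W(x,\cdot)\in L^2(F)$. We denote by $L^*$ the Bayes error for predicting $Y$ from $w_X$. When distinct positions have distinct profiles, this is the usual Bayes error of $F_{XY}$.

\begin{definition}\textbf{Stochastic Blockmodel (SBM)} \normalfont
This is the LPM with $\cX=[K]$, $X=Y$, priors $\pi_k>0$, and $W(a,b)=B_{ab}$. We call it \emph{regular} if $K\ge2$, the entries of $B$ lie in $(0,1)$, and the rows of $B$ are distinct. In that case $L^*=0$.
\end{definition}

\subsection{Related Work}
For uncontaminated graphs, universally consistent vertex classifiers were given by Sussman et al.\ \cite{stp} for random dot product graphs, and by Tang et al.\ \cite{tsp} for positive definite universal kernels. Shen et al.\ \cite{shen} extended the analysis of \cite{chen} to a screening classifier and to contamination that sets features to zero, again under angle conditions. Parametric contamination has been studied for vertex nomination in \cite{agterberg,peyman}. Bressan et al.\ \cite{bressan} locate corrupted vertices by querying whether individual vertices are corrupted.

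There is a large literature on robust community detection in blockmodels; see \cite{caili,liumoitra,ding23,ding25,hopkins} and the references there. Its node corruption model lets the adversary change every edge at a corrupted vertex, so those vertices cannot be classified and their fraction is taken to be small. In our model an edge can be changed only when both endpoints are selected, but almost every vertex may be selected and must still be classified.

The closest results with a corrupted majority come from list-decodable learning. Charikar et al.\ \cite{csv} introduced semi-verified learning, in which trusted data choose among candidate answers. They recover a planted community that makes up a fraction $\alpha$ of the vertices, whatever the other rows of the adjacency matrix are, at degree $\tilde\Omega(\alpha^{-3})$. Diakonikolas et al.\ \cite{sift} gave a spectral filter for list-decodable mean estimation, which Algorithm~2 adapts. Those results concern inliers that share a mean, whereas the columns of a general LPM have a continuum of means.

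We also use several classical ideas. Lemma~\ref{lem:holdout} is a version of Occam's razor \cite{occam}. Learning by $\ell1$ minimization from an unknown subset of informative landmarks is due to Balcan et al.\ \cite{bbs}, and our rounding step is a form of Maurey's sparsification \cite{pisier}. Making contaminated laws coincide is the standard route to lower bounds in Huber's model \cite{cgr}.

\section{Motivation}\label{sec:mot}
After occlusion or linkage reversion, a blockmodel with $K$ blocks becomes one with $2K$ blocks. A general rewiring leaves no such structure. It can create many large eigenvalues, or give a vertex a near-duplicate from the wrong class. We therefore ask for guarantees that hold for every rewiring.

\subsection{The Contamination Procedure}
\begin{definition}\textbf{Rewiring Contamination} \normalfont
Let $p=p_n\in[0,1)$ be the contamination rate, and put $\alpha=1-p$. Each vertex is placed in the \emph{intact set} $T$ with probability $\alpha$, independently of the other vertices and of the positions, labels and edges. Let $S=[n]\setminus T$. A contamination is any random simple graph $\tA$ on $[n]$, defined on the same probability space, such that
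\[
\tA_{ij}=A_{ij}\quad\text{whenever } i\in T \text{ or } j\in T .
\]
\end{definition}

Thus the edges inside $S$ may depend on all positions, labels and edges, and there is no bound on their number. Occlusion, linkage reversion and their combinations are special cases. If $\alpha'\le\alpha$, keeping each vertex of $T$ with probability $\alpha'/\alpha$ shows that a contamination at level $\alpha$ is also one at level $\alpha'$. We call this \emph{thinning}.

We measure the leave-one-out error, as in the experiments of \cite{chen}. After the contamination, a test vertex $v$ is drawn uniformly from $[n]$. A possibly randomized classifier $g$ sees $\tA$, $v$ and $(Y_j)_{j\ne v}$. It does not see $T$. Define
\[
L_n(g)=\sup_{\text{contaminations}}\Pr(g\ne Y_v),\qquad \Lmin=\inf_g L_n(g).
\]
The infimum includes classifiers that know the model, $\rho$ and $\alpha$.

\subsection{The Contamination Effect}
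Our benchmark is an oracle that knows the model, the intact set, and the latent positions of the intact vertices. For $k\ge1$, let $O_k=O_k(\alpha)$ be the Bayes error for predicting $Y_1$ from
\[
T\cap\{2,\dots,k\}\quad\text{and}\quad (X_i,A_{1i})_{i\in T\cap\{2,\dots,k\}}
\]
in a graph on $k$ vertices with the given $\rho$ and $\alpha$. It is nonincreasing in $k$ and, by thinning, in $\alpha$.

\begin{lemma}\label{lem:mask}
We have $\Lmin\ge L^*$ and $O_k\ge L^*$. Moreover, if $k=n$, or if $k<n$ and $\alpha(1+\rho)^k\le1$, then
\[
\Lmin\ \ge\ (1-\alpha)\,\frac kn\,O_k .
\]
\end{lemma}

The case $k=n$ is occlusion. The case $k<n$ exploits the fact that $T$ is hidden: the adversary rewires about $\log(1/\alpha)/\rho$ vertices so that their true edges cannot be told from their false ones. The construction with $k=1$ also explains why the test vertex is drawn last. When $\alpha(1+\rho)\le1$, an adversary who is given a vertex of $S$ in advance can make the graph independent of its label.

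\section{Landmark Classifiers for Vertex Classification}\label{sec:main}
Our classifiers do not try to identify $T$. A few intact vertices, used as landmarks, define an accurate rule with a short description. It is then enough to find \emph{any} short rule that fits the training labels, since such a rule generalizes to a random vertex whether or not the edges it uses are true.

\subsection{The Algorithms}
Each algorithm sets $\xi_v=0$, tosses fair coins $\xi_j\in\{0,1\}$ for $j\ne v$, and uses only the labels with $\xi_j=1$. A \emph{rule} is a map $h:[n]\to[K]$. Let $\train(h)$ and $\test(h)$ be its numbers of errors on $\{j:\xi_j=1\}$ and on $\{j:\xi_j=0\}$, and let $\err(h)=(\train(h)+\test(h))/n$. Each algorithm assigns its candidate rules code lengths $\kappa(h)\ge0$ with $\sum_he^{-\kappa(h)}\le1$. None of them is given the model, $\rho$ or $\alpha$. We write $\ta_i$ for the $i$th column of $\tA$.

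\begin{algorithm}[H]
\caption{Exhaustive landmark classifier $g_1$.}
\begin{algorithmic}
\State 1. \textbf{List the rules}: For $q\ge1$, disjoint and possibly empty sets $U_1,\dots,U_q\subset[n]$ of total size $m$, and a table $\varphi:\{0,\dots,q\}^q\to[K]$, put
\[
h(j)=\varphi\Big(\big(\min\{q,\textstyle\sum_{i\in U_l}\tA_{ij}\}\big)_{l\le q}\Big),\qquad
\kappa(h)=\log\Big(2^{q+m+1}\tbinom nm q^mK^{(q+1)^q}\Big).
\]
\State 2. \textbf{Classify}: Output $\hat h(v)$, where $\hat h$ minimizes $\train(h)+2\sqrt{n\kappa(h)}$.
\end{algorithmic}
\end{algorithm}

Algorithm 1 takes exponential time. Algorithm 2 replaces each set of landmarks by a single denoised column, so that only a bounded number of columns have to be guessed.

\begin{algorithm}[H]
\caption{Filtered landmark classifier $g_2$.}
\begin{algorithmic}
\State 1. \textbf{Filter}: For each $r\in[n]$, start from the weights $\omega_i=1$ and repeat the following. Form $G=\sum_i\omega_i\ta_i\ta_i^{\top}$, and record the orthogonal projection $\Pi$ onto $r$ leading eigenvectors of $G$. Stop if $G=0$. Otherwise put $s_i=\|\Pi\ta_i\|_2^2$ and $s^*=\max\{s_i:\omega_i>0\}$, and replace each $\omega_i$ by $\omega_i(1-s_i/s^*)$.
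\State 2. \textbf{Draw landmarks}: For each $q\in[n]$, draw $n$ independent uniform tuples $(i_1,\dots,i_q)\in[n]^q$.
\State 3. \textbf{Partition}: For each recorded $\Pi$, each tuple, and each $D\in[n]$, group the vertices $j$ into cells by the value of
\[
z_l(j)=q^{-1}\big\lfloor q\,\mathrm{clip}\big(n(\Pi\ta_{i_l})_j/D\big)\big\rfloor,\qquad l=1,\dots,q,
\]
where $\mathrm{clip}$ truncates to $[0,1]$. The rules are the labelings of the nonempty cells of these partitions. A rule with $m$ cells has $\kappa(h)=\log(2n^5)+m\log K$.
\State 4. \textbf{Classify}: Output $\hat h(v)$, where $\hat h$ minimizes $\train(h)+2\sqrt{n\kappa(h)}$.
\end{algorithmic}
\end{algorithm}

Each update in Step 1 sets a positive weight to zero, so at most $n(n+1)$ projections are recorded and at most $2n^5$ partitions are formed. The best labeling of a partition is a majority vote in each cell. Hence $g_2$ runs in polynomial time, with eigendecompositions treated as exact in the usual way.

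For blockmodels, linear rules suffice. Algorithm 3 finds a sparse representation of the \emph{label vector} by the adjacency columns, in place of the representation of the test column used in \cite{chen}.

\begin{algorithm}[H]
\caption{$\ell1$ landmark classifier $g_3$.}
\begin{algorithmic}
\State For each pair of classes $a<b$, put $y_j=1$ if $Y_j=a$ and $y_j=-1$ if $Y_j=b$. Count errors only on these two classes, and run Steps 1--3.
\State 1. \textbf{Minimize}: For each $\Lambda\in[n]$, solve the linear program
\begin{equation}\label{eq:lp}
\min_{\beta\in\mathbb R^n,\ \beta_0\in\mathbb R}\ \Lambda^3\|\beta\|_1+\sum_{j:\,\xi_j=1,\ Y_j\in\{a,b\}}\ell_j,\qquad
\ell_j=\Big(1+\frac1\Lambda\sum_i|\beta_i|\tA_{ij}-y_j(\beta_0+\beta^{\top}\ta_j)\Big)_+ .
\end{equation}
\State 2. \textbf{Round}: Round each $\Lambda^2\beta_i$ to an adjacent integer $z_i$, independently and without bias. Let $h_\Lambda(j)=a$ if $\Lambda^2\beta_0+z^{\top}\ta_j\ge0$, and $h_\Lambda(j)=b$ otherwise. With $s=\|z\|_1$, put $\kappa(h_\Lambda)=s\log(1+2n/s)+3s+2$, read as $2$ when $s=0$.
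\State 3. \textbf{Select}: Keep the $h_\Lambda$ that minimizes $\train+\kappa$.
\State 4. \textbf{Classify}: Output a class that wins all its comparisons at $v$, or any class if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Universal Consistency for LPM}
The first lemma shows that short rules generalize on every graph and for every labeling.

\begin{lemma}\label{lem:holdout}
Fix the labels and a countable family of rules with $\sum_he^{-\kappa(h)}\le1$, and let $\xi_1,\dots,\xi_n$ be fair coins. Any rule $\hat h$ chosen from the family, possibly depending on the coins, satisfies
\begin{align}
E\,\test(\hat h)&\le E\big[\train(\hat h)+2\sqrt{n\kappa(\hat h)}\big]+2\sqrt n,\label{eq:slow}\\
E\,\test(\hat h)&\le 3E\big[\train(\hat h)+\kappa(\hat h)\big].\label{eq:fast}
\end{align}
The same bounds hold if errors are counted only on a fixed subset of the vertices.
\end{lemma}

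Setting $\xi_v=0$ amounts to conditioning on an event of probability $1/2$. The error probability at a uniform $v$ is therefore $(2/n)E\,\test(\hat h)$, computed with $n$ fair coins. By Equation~\ref{eq:slow}, given the contaminated graph, the labels and the candidate rules, the error probability of Algorithm 1 or 2 is at most
\begin{equation}\label{eq:oracle}
\min_h\Big\{\err(h)+4\sqrt{\kappa(h)/n}\Big\}+\frac4{\sqrt n}.
\end{equation}

The second lemma shows that finitely many kinds of landmarks carry nearly all the information about $Y$. Call a set $\cC\subset\cX$ \emph{determining} if $F(\cC)>0$ and the Bayes error for predicting $Y$ from the restriction of $w_X$ to $\cC$ equals $L^*$. The set $\cX$ is always determining.

\begin{lemma}\label{lem:design}
Let $\cC$ be determining and let $\epsilon>0$. There are $q\ge1$, $\delta>0$, functions $f=(f_1,\dots,f_q):\cX\to[0,1]^q$, disjoint sets $\cC_1,\dots,\cC_q\subset\cC$ of positive measure, and a map $\psi$ from $\mathbb R^q$ to the probability vectors on $[K]$, such that
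\[
\|w_x-f_l\|_{L^2(F)}\le\delta\ \ (x\in\cC_l),\qquad
E[1-\psi_Y(f(X))]\le L^*+\epsilon,\qquad
\|\psi(u)-\psi(u')\|_\infty\le\frac{\epsilon}{q\delta}\|u-u'\|_1 .
\]
\end{lemma}

We call such a collection an \emph{$\epsilon$-design}. These two lemmas give the minimax error.

\begin{theorem}\label{thm:stat}
For every model and every sequence of contamination rates,
\[
L_n(g_1)=O_n+o(1)\qquad\text{and}\qquad \Lmin=O_n+o(1).
\]
If $\alpha\Delta\to\infty$, then $L_n(g_1)\to L^*$ for every model. If $\liminf\alpha\Delta<\infty$, then $\limsup\Lmin>0=L^*$ for every regular SBM.
\end{theorem}

The third lemma is deterministic. It says that the filter denoises any set of columns that is close to low rank, whatever the other columns are.

\begin{lemma}\label{lem:filter}
Let $\tA_R$ consist of the columns of $\tA$ in a set $R$ of size $m$. Suppose that $M\in[0,\rho]^{n\times m}$ satisfies $\|\tA_R-M\|\le\sigma$, and that $M$ is within Frobenius distance $\theta$ of a matrix of rank at most $q$. For every $r\in[n]$ and $\tau>0$, some projection $\Pi$ recorded by Algorithm 2 satisfies
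\[
\|\Pi\tA_R-M\|_F^2\le r\sigma^2+2q(\tau+\sigma^2)+\theta^2+\frac{2\Delta^2(mn\rho^2+r\sigma^2)}{r\tau}.
\]
\end{lemma}

Call a model \emph{rigid} if every set of positive measure is determining. This holds when $F$ has a density on a connected open subset of $\mathbb R^d$ on which each $W(x,\cdot)$ is real analytic, since an analytic function is determined by its values on a set of positive measure. Random dot product graphs and Gaussian link functions with such an $F$ are examples. An SBM is rigid when each column of $B$ has distinct entries.

\begin{theorem}\label{thm:poly}
The polynomial-time classifier $g_2$ has the following properties.
\begin{enumerate}
\item[(a)] If $\alpha^2\Delta\to\infty$ and $\alpha=n^{-o(1)}$, then $L_n(g_2)\to L^*$ for every model. In particular this holds for every fixed $p<1$.
\item[(b)] Let the model be rigid and let $p<1$ be fixed. Then the worst-case error of $g_2$ tends to $L^*$ even if the adversary also chooses $S$, after seeing the graph, positions and labels, subject only to $|S|\le pn$.
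\end{enumerate}
\end{theorem}

The restriction on $\alpha$ in terms of $n$ has a computational cause. For an unknown $I\subset[N]$ of size $k$, a \emph{noisy parity example} is a pair $(x,y)$, where $x$ is uniform on $\{0,1\}^N$ and $y=\sum_{i\in I}x_i+e\pmod 2$ with independent $e\sim\mathrm{Bernoulli}(1/4)$. The known algorithms for learning from such examples take time $N^{\Omega(k)}$; see \cite{fgkp,valiant}. We use a weak form of the usual conjecture.

\medskip\noindent\textbf{Sparse parity hypothesis.} For every $C$ there is a $k$ such that no randomized algorithm, given access to examples and time $O(N^C)$, predicts the label of a fresh example with error at most $1/3$ for all large $N$ and all $I$ of size $k$.

\begin{theorem}\label{thm:hard}
Assume the sparse parity hypothesis. Let $\rho_n$ be computable in time polynomial in $n$, and let $\alpha\le n^{-\delta}$ for some $\delta>0$ and all large $n$. Then no polynomial-time classifier $g$ satisfies $L_n(g)\to L^*$ for every model.
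\end{theorem}

We add three remarks. First, Theorem~\ref{thm:stat} shows that, to first order, nothing is lost by not knowing the intact set, the model or the latent positions. It also shows that, to this order, occlusion is already the worst contamination.

Second, when $\Delta\ge n^{c}$ the theorems give three regimes. Universal consistency is impossible when $\alpha\Delta$ is bounded. It is possible, but not in polynomial time under the hypothesis, when $1/\Delta\ll\alpha\le n^{-\delta}$. It is possible in polynomial time when $\alpha=n^{-o(1)}$.

Third, some assumption is needed in Theorem~\ref{thm:poly}(b). An adversary who chooses $S$ can leave intact only a block that connects equally to two other classes, and occlude the rest.

\subsection{The Minimax Error for SBM}
For a regular SBM, put $p_{ak}=\rho B_{ak}$ and define
\[
J_{ab}(t)=\sum_{k=1}^K\pi_k\Big(1-p_{ak}^{1-t}p_{bk}^t-(1-p_{ak})^{1-t}(1-p_{bk})^t\Big),\qquad
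J=\min_{a\ne b}\max_{0\le t\le1}J_{ab}(t).
\]
The quantity $J$ is of order $\rho$. As $\rho\to0$, the ratio $J/\rho$ tends to the smallest Chernoff--Hellinger divergence between two blocks, in the sense of Abbe and Sandon \cite{abbe}.

\begin{theorem}\label{thm:sbm}
For every regular SBM and all large $n$,
\begin{equation}\label{eq:upper}
L_n(g_3)\le C\Big(e^{-\alpha nJ}+\frac{(\log\Delta)^7}{\Delta}\Big).
\end{equation}
Suppose also that $p$ is bounded away from zero and $\alpha(1+\rho)\le1$. This holds when $p\ge1/2$, and for large $n$ when $p>0$ is fixed and $\rho\to0$. Then
\begin{equation}\label{eq:lower}
\Lmin\ge c\Big(e^{-\alpha nJ-C\sqrt{\alpha\Delta}}+\frac1\Delta\Big).
\end{equation}
If in addition $\alpha\Delta\to\infty$, then both $\Lmin$ and $L_n(g_3)$ are of the form
\[
\exp\big(-(1+o(1))\min\{\alpha nJ,\ \log\Delta\}\big).
\]
\end{theorem}

Blockmodels therefore have no computational gap. Algorithm 3 is consistent whenever any classifier is, and it needs neither a rank condition nor the parameter inequality of \cite{chen}.

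The rate also shows a cost of hiding $T$ that Theorem~\ref{thm:stat} is too coarse to see. A classifier that knows $T$ and $B$ has error at most $Ke^{-\alpha(n-1)J}$, by the Chernoff bound. Without $T$, the exponent stops growing at $\log\Delta$. In a sparse graph, contaminating $1\%$ of the vertices and contaminating $99\%$ both give minimax error $\Delta^{-1+o(1)}$.

\section{Discussion}\label{sec:disc}
The contamination introduced in \cite{chen} leaves every vertex with some true edges. We have shown that a diverging number of them is necessary and sufficient for Bayes optimal classification, however the other edges are replaced. The results are theoretical. Algorithm 2 enumerates its parameters to avoid any tuning, and we have not optimized its running time or tested it on data.

Two gaps remain. For general models we do not know whether polynomial time suffices when $\alpha=n^{-o(1)}$ and $\Delta^{-1}\ll\alpha=O(\Delta^{-1/2})$. This range is nonempty only for subpolynomial degrees. For blockmodels, Equations~\ref{eq:upper} and~\ref{eq:lower} agree in the exponent but not in the lower-order factors.

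\section{Appendix}

\subsection{The Contamination Effect}
\subsubsection{Proof of Lemma~\ref{lem:mask}}
\begin{proof}
In the uncontaminated graph, the law of the observations given $(X_v,Y_v)$ depends only on $w_{X_v}$. The same is true of the oracle's observations. Hence $\Lmin\ge L^*$ and $O_k\ge L^*$.

Let $V=S\cap[k]$. The adversary erases all edges inside $V$. For $i>k$, let $Q_i$ be the law of $(A_{ij})_{j\in V}$ given the positions and $V$. For $z\in\{0,1\}^V$ with $|z|$ ones, we have $Q_i(z)\le\rho^{|z|}$. The probability law $Q(z)=\rho^{|z|}(1+\rho)^{-|V|}$ therefore satisfies $Q\ge\alpha Q_i$, by the assumption on $k$. For each $i>k$ in $S$, the adversary independently redraws $(\tA_{ij})_{j\in V}$ from $(Q-\alpha Q_i)/(1-\alpha)$. All other edges are kept. Only edges inside $S$ have changed, and for $k=n$ there is nothing to redraw.

Condition on all positions and labels and on $T\cap[k]$. Averaging over whether $i\in T$, each vector $(\tA_{ij})_{j\in V}$ with $i>k$ has law $\alpha Q_i+(Q-\alpha Q_i)=Q$. These vectors are independent of one another and of the remaining edges. So for $v\in V$, the only edges whose law depends on $(X_v,Y_v)$ are those from $v$ to $T\cap[k]$. Even a classifier that is told $T\cap[k]$ and $(X_j)_{j\neq v}$ then has error at least $O_k$, given $v\in V$. Finally, $\Pr(v\in V)=(1-\alpha)k/n$.
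\end{proof}

\subsection{Consistency Proofs}
A \emph{step kernel} is a function $W':\cX^2\to[0,1]$ that is constant on the products of cells of a finite measurable partition of $\cX$. Step kernels approximate $W$ in $L^1(F\otimes F)$ and in $L^2(F\otimes F)$.

\subsubsection{Proof of Lemma~\ref{lem:holdout}}
\begin{proof}
The difference $Z_h=\test(h)-\train(h)$ is a sum of at most $n$ independent signs, so $Ee^{sZ_h}\le e^{s^2n/2}$. Averaging over $s\sim N(0,1/(2n))$ gives $Ee^{Z_h^2/(4n)}\le\sqrt2$. Let
\[
U=\log\Big(1+\sum_he^{Z_h^2/(4n)-\kappa(h)}\Big)\ge0 .
\]
Then $EU\le\log(1+\sqrt2)<1$, and $Z_h\le2\sqrt{n\kappa(h)}+2\sqrt{nU}$ for all $h$. This proves Equation~\ref{eq:slow}.

Since $(e^{1/2}+e^{-3/2})/2<1$, we also have
\[
E\sum_h\exp\big(\tfrac12\test(h)-\tfrac32\train(h)-\kappa(h)\big)\le1 .
\]
Keeping only the term $h=\hat h$ and applying Jensen's inequality gives Equation~\ref{eq:fast}.
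\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:design}}
\begin{proof}
Consider the law of $w_X$ given $X\in\cC$ on the separable space $L^2(F)$. Choose a finite or infinite sequence of distinct functions $f_1,f_2,\dots$ that is dense in its support. They take values in $[0,1]$.

For bounded measurable $\phi$, the symmetry of $W$ shows that the function $x\mapsto\int_\cC W(x,z)\phi(z)\,dF(z)$ equals the $L^2$-valued integral $\int_\cC\phi(z)w_z\,dF(z)$. It therefore lies in the closed linear span of the $f_l$. Letting $\phi$ run through a countable family dense in $L^2(F)$, we see that the restriction of $w_X$ to $\cC$ is almost surely a measurable function of $(f_l(X))_{l\ge1}$. By martingale convergence, for some $q$ the Bayes error based on $f(X)=(f_1(X),\dots,f_q(X))$ is at most $L^*+\epsilon/2$.

Lipschitz maps are dense in $L^1$ of the law of $f(X)$. Approximate the indicator vector of this Bayes rule by a Lipschitz map, and compose with the Euclidean projection onto the probability simplex. This gives a Lipschitz $\psi$ with $E[1-\psi_Y(f(X))]\le L^*+\epsilon$.

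Choose $\delta$ so small that the stated Lipschitz bound holds and the closed $\delta$-balls around $f_1,\dots,f_q$ are disjoint. The sets $\cC_l=\{x\in\cC:\|w_x-f_l\|_{L^2(F)}\le\delta\}$ have positive measure because each $f_l$ is in the support.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stat}}
\begin{proof}
By passing to subsequences, we may assume that $\alpha\Delta\to\lambda\in[0,\infty]$.

\emph{The case $\lambda<\infty$.} Here $\alpha\to0$, so Lemma~\ref{lem:mask} with $k=n$ gives $\Lmin\ge O_n-o(1)$. For the upper bound, take a step kernel with $\|W-W'\|_{L^1}\le\epsilon$. Let $q$ be at least its number of cells, and let $U_l$ consist of the intact vertices whose positions lie in cell $l$.

Condition on $T$ and $(X_i)_{i\in T}$. For $j\notin T$, let $\mu$ be the law of $(Y_j,(A_{ij})_{i\in T})$, and let $\mu'$ be the same law with $W'$ in place of $W$. Coupling the edges one at a time gives
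\[
E\,\mathrm{TV}(\mu,\mu')\le E\sum_{i\in T}\rho\int|W-W'|(x,X_i)\,dF(x)\le\alpha\Delta\epsilon .
\]
Under $\mu'$, the counts $N_l=\sum_{i\in U_l}A_{ij}$ are sufficient, so some function of them is a Bayes rule. Its error under $\mu$ exceeds the Bayes error of $\mu$ by at most $2\,\mathrm{TV}(\mu,\mu')$. The Bayes error of $\mu$ has expectation $O_{n+1}\le O_n$. Truncating the counts at $q$ changes the prediction with probability at most $\alpha\Delta/q$, by Markov's inequality.

The counts are the same in $\tA$ as in $A$. We have thus found a rule $h$ of Algorithm 1 with
\[
E\,\err(h)\le\alpha+O_n+2\alpha\Delta\epsilon+\alpha\Delta/q ,
\]
where the first term accounts for the vertices $j\in T$. Since $m=|T|$ and $\alpha\to0$, we have $E\kappa(h)=o(n)$. Equation~\ref{eq:oracle} now gives $L_n(g_1)\le O_n+2\lambda\epsilon+\lambda/q+o(1)$. Let $q\to\infty$ and then $\epsilon\to0$.

\emph{The case $\lambda=\infty$.} Take an $\epsilon$-design for $\cC=\cX$. Thin $T$ to a set $T'$ at level $\alpha'=\lambda'/\Delta$, where $\lambda'$ is a large constant. Let $N_l$ count the neighbors of vertex $1$ in $T'$ whose positions lie in $\cC_l$. Given $X_1=x$, this count is binomial with parameters $n-1$ and $\lambda'F(\cC_l)\bar f_l(x)/n$, where $\bar f_l$ is the average of $w_z$ over $z\in\cC_l$. Since $\|\bar f_l-f_l\|_{L^2(F)}\le\delta$, the variable $u_l=N_l/(\lambda'F(\cC_l))$ satisfies
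\[
E|u_l-f_l(X_1)|\le\delta+\frac1n+\big(\lambda'F(\cC_l)\big)^{-1/2}\le2\delta
\]
for large $\lambda'$ and $n$. Predicting a label drawn from $\psi(u)$ shows that $O_n(\alpha')\le L^*+3\epsilon$.

By thinning and the first case, $L_n(g_1)\le L^*+3\epsilon+o(1)$. Also $L^*\le O_n(\alpha)\le O_n(\alpha')$ and $L^*\le\Lmin\le L_n(g_1)$. Hence $O_n$, $\Lmin$ and $L_n(g_1)$ all tend to $L^*$.

\emph{Necessity.} In a regular SBM let $b=\max B_{kl}<1$. Given the other intact vertices and their positions, vertex $1$ has no intact neighbor with probability at least $(1-\rho b)^{|T\setminus\{1\}|}$ under every class. Any prediction made on this outcome is wrong for some class, so
\[
O_n\ge\min_k\pi_k\,(1-\alpha\rho b)^{n-1}\ge\min_k\pi_k\,(1-b)^{\alpha\Delta}.
\]
This is bounded away from zero along any subsequence on which $\alpha\Delta$ is bounded.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:filter}}
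\begin{proof}
In the run with rank $r$, consider the first iteration at which the $r$th largest eigenvalue of $G$ is at most $\tau$. It exists because the run ends with $G=0$. At each earlier iteration,
\[
\sum_{i=1}^n\omega_is_i=\mathrm{tr}(\Pi G)\ge r\tau,\qquad
\sum_{i\in R}\omega_is_i\le\|\Pi\tA_R\|_F^2\le2mn\rho^2+2r\sigma^2=:b .
\]
The weight removed from $i$ is proportional to $\omega_is_i$. So at most a fraction $b/(r\tau)$ of the removed weight comes from $R$. The total removed weight is at most $n$, and hence at the chosen iteration
\[
\sum_{i\in R}(1-\omega_i)\le\frac{nb}{r\tau}.
\]

At that iteration let $\Omega=\mathrm{Diag}(\omega_i)_{i\in R}$. We have $\|(I-\Pi)\tA_R\Omega^{1/2}\|^2\le\|(I-\Pi)G(I-\Pi)\|\le\tau$. So $H=(I-\Pi)M\Omega^{1/2}$ has spectral norm at most $\sqrt\tau+\sigma$. It is also within Frobenius distance $\theta$ of a matrix of rank at most $q$. By the Eckart--Young theorem, $\|H\|_F^2\le2q(\tau+\sigma^2)+\theta^2$. Each column of $M$ has squared norm at most $n\rho^2$, and therefore
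\[
\|(I-\Pi)M\|_F^2\le\|H\|_F^2+n\rho^2\sum_{i\in R}(1-\omega_i)\le2q(\tau+\sigma^2)+\theta^2+\frac{\Delta^2b}{r\tau}.
\]
Finally, $\|\Pi\tA_R-M\|_F^2=\|\Pi(\tA_R-M)\|_F^2+\|(I-\Pi)M\|_F^2$, and the first term is at most $r\sigma^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:poly}}
We use the following case of a theorem of Le, Levina and Vershynin \cite[Theorem 2.1]{llv}. Suppose that the edges are independent with probabilities $P_{ij}\le\Delta/n$. With probability at least $1-1/n$, whenever $A'$ is obtained by deleting the edges at no more than $10n/\Delta$ vertices and has maximum degree at most $2\Delta$, we have $\|A'-P\|\le C\sqrt\Delta$.

\begin{proof}
The lower bound $L^*$ holds without contamination. For the upper bound, fix any sequence of contaminations. We treat both parts together. In part (b), put $\alpha=1-p$ and let $T$ be a subset of $[n]\setminus S$ of size $\lceil\alpha n\rceil$. In both parts, $|T|\le2\alpha n$ with probability tending to one.

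\emph{Step 1: most intact columns are denoised.} Call a vertex heavy if its degree in $A$ exceeds $2\Delta$, and bad if it is heavy or has a heavy neighbor in $A$. By the Chernoff bound, a vertex is bad with probability at most $(1+\Delta)e^{-c\Delta}=o(1/\Delta)$. So with probability tending to one there are at most $10n/\Delta$ heavy vertices. Moreover, $T$ contains $o_P(\alpha n)$ bad vertices. In (a) this is because $T$ is independent of $A$, and in (b) because $\alpha$ is fixed.

Let $R$ be the set of vertices of $T$ that are not bad. Neither the contamination nor the deletion of the edges at heavy vertices changes their columns. The cited theorem, applied conditionally on the positions, gives $\|\tA_R-P_R\|\le\sigma:=C\sqrt\Delta$ with probability tending to one.

Fix $\eta>0$ and a step kernel with $q_0$ cells and $\|W-W'\|_{L^2}\le\eta$. The matrix $P'=(\rho W'(X_i,X_j))$ has rank at most $q_0$, and
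\[
E\|P_T-P'_T\|_F^2\le C(\eta^2+1/n)\,\alpha\Delta^2 .
\]
In (a) this holds with $C=1$ by independence. In (b) it holds with $C=1/\alpha$ on using all columns. So we may take $\theta^2=\eta\alpha\Delta^2$ in Lemma~\ref{lem:filter}, except with probability $C\eta+o(1)$.

Apply that lemma with $M=P_R$, $\tau=\gamma\alpha\Delta^2$ and $r=\lceil1/(\gamma^2\alpha)\rceil$, for fixed $\gamma\in(0,1)$. For large $n$ we have $r\le n$, and $r\sigma^2=o(\alpha\Delta^2)$ because $\alpha^2\Delta\to\infty$. Also $r\tau\ge\Delta^2/\gamma$. The lemma gives
\[
\min_\Pi\|\Pi\tA_R-P_R\|_F^2\le\big(\eta+(2q_0+4)\gamma+o(1)\big)\alpha\Delta^2 .
\]
Letting $\gamma\to0$ and then $\eta\to0$ shows that this minimum is $o_P(\alpha\Delta^2)$. Fix a minimizing $\Pi$. Since $\alpha\Delta^2=\alpha n\cdot n\rho^2$, for each fixed $\delta>0$ all but $o_P(\alpha n)$ vertices $i\in T$ satisfy
\begin{equation}\label{eq:denoised}
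\frac1n\sum_j\big|(\Pi\ta_i)_j-P_{ij}\big|\le\delta\rho .
\end{equation}

\emph{Step 2: the intact set supports a design.} Fix $\epsilon>0$. We claim that there are finitely many $\epsilon$-designs and a constant $c>0$ such that, with probability tending to one, one of these designs satisfies
\begin{equation}\label{eq:many}
|\{i\in T:X_i\in\cC_l\}|\ge c\alpha n\qquad\text{for all }l .
\end{equation}
In (a), a single design for $\cC=\cX$ works, since $\alpha n\to\infty$.

In (b), consider the weakly compact set $\Phi=\{\phi\in L^2(F):0\le\phi\le1,\ \int\phi\,dF\ge\alpha/2\}$. For each $\phi\in\Phi$, rigidity gives a design inside $\{\phi>0\}$. The conditions $\int_{\cC_l}\phi'\,dF>\frac12\int_{\cC_l}\phi\,dF>0$, for all $l$, define a weak neighborhood of $\phi$. Taking a finite subcover, we get finitely many designs and $c>0$ such that each member of $\Phi$ has integral at least $2c$ over every set of one of them.

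Let $\mathcal E$ be the finite partition generated by all the sets of these designs, with null cells discarded. With probability tending to one, each $E\in\mathcal E$ contains between $nF(E)/2$ and $2nF(E)$ of the positions. On $E$, let $\phi_T$ be the fraction of these positions that belong to vertices of $T$. Then $\int_E\phi_T\,dF$ is within a factor of two of $|\{i\in T:X_i\in E\}|/n$. Thus $\phi_T\in\Phi$ for every choice of $T$, and Equation~\ref{eq:many} follows.

\emph{Step 3: one candidate rule is nearly optimal.} Work with a design that satisfies Equation~\ref{eq:many}. Apply Hoeffding's inequality conditionally on $X_i$, and take a union bound over $i$, $l$ and the finitely many designs. With probability tending to one, every $i$ with $X_i\in\cC_l$ has $n^{-1}\sum_j|P_{ij}/\rho-f_l(X_j)|\le2\delta$. Together with Equation~\ref{eq:denoised}, this shows that each of the sets
\[
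R_l=\Big\{i:\ \frac1n\sum_j\big|(\Pi\ta_i)_j/\rho-f_l(X_j)\big|\le3\delta\Big\}
\]
has at least $c\alpha n/2$ elements, with probability tending to one.

Fix an integer $q'\ge\max\{q,1/\delta\}$. The algorithm draws $n$ tuples of length $q'$, independently of the graph. The probability that none of them has $i_l\in R_l$ for all $l\le q$ is at most $\exp(-n(c\alpha/2)^q)$. This tends to zero because $\alpha=n^{-o(1)}$.

Take such a tuple and $D=\lceil\Delta\rceil$. For any real $u$ and any $t\in[0,1]$ we have $|\mathrm{clip}(\Delta u/D)-t|\le|u-t|+1/\Delta$. So for large $n$ and $l\le q$,
\[
\frac1n\sum_j|z_l(j)-f_l(X_j)|\le3\delta+\frac1\Delta+\frac1{q'}\le5\delta .
\]
The law of large numbers and the Lipschitz bound on $\psi$ give
\[
\frac1n\sum_j\Big(1-\psi_{Y_j}\big(z_1(j),\dots,z_q(j)\big)\Big)\le L^*+6\epsilon+o_P(1).
\]
The vector $\psi(z_1(j),\dots,z_q(j))$ is constant on each cell. The rule $h$ that gives each cell its most frequent true label therefore has $\err(h)\le L^*+6\epsilon+o_P(1)$. There are at most $(q'+1)^{q'}$ cells, so $\kappa(h)=O(\log n)$. By Equation~\ref{eq:oracle}, the error of $g_2$ is at most $L^*+6\epsilon+o(1)$, and $\epsilon$ is arbitrary.
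\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
Fix $k$ and consider the following model, with labels in $\{0,1\}$. With probability $1/2$ a vertex is a \emph{probe}, with a uniform position $l\in[k]$ and label $0$. Otherwise it is an \emph{item}, with a uniform position $u\in\{0,1\}^k$ and label $\sum_lu_l+e\pmod2$, where $e\sim\mathrm{Bernoulli}(1/4)$. Put $W(l,u)=W(u,l)=u_l$, and let $W=0$ between vertices of the same kind. All profiles are distinct, so $L^*=1/8$.

Suppose that we have access to noisy parity examples for an unknown $I=\{I_1,\dots,I_k\}\subset[N]$. Put $n=\lceil N^{1/\delta}\rceil$, so that $\alpha\le1/N$ for large $N$. Make each of $n$ vertices a probe or an item by a fair coin, and draw independent $\mathrm{Bernoulli}(\rho)$ variables $\eta_{ij}$. Build $\tA$ as follows.
\begin{itemize}
\item Each probe $i$ gets a uniform $l_i\in[k]$ and an independent uniform $m_i\in[N]$.
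\item Each item is flagged with probability $1/N$. For a flagged item $j$, draw its position $u$ and its label from the model, and put $\tA_{ij}=\eta_{ij}u_{l_i}$ for every probe $i$.
\item For an unflagged item $j$, request an example $(x,y)$. Give $j$ the label $y$, and put $\tA_{ij}=\eta_{ij}x_{m_i}$ for every probe $i$.
\end{itemize}
This construction does not use $I$.

For the analysis, give each unflagged item the position $u=(x_{I_1},\dots,x_{I_k})$, and put $A_{ij}=\eta_{ij}u_{l_i}$ for every probe $i$ and item $j$. Then $A$ is a sample from the model. Let $T^*$ consist of the flagged items and the probes with $m_i=I_{l_i}$. Each vertex belongs to $T^*$ with probability $1/N$, independently of the other vertices and of the positions, labels and $A$. The graphs $\tA$ and $A$ agree on every pair that meets $T^*$. By thinning, $\tA$ is a contamination at level $\alpha$.

Now let $g$ run in polynomial time with $L_n(g)\to1/8$. The test vertex is an unflagged item with probability $(1-1/N)/2$. Conditionally on this event, $g$ has error at most $1/4+o(1)$, uniformly in $I$. We can sample this conditional law by placing a fresh example, whose label we must predict, at a uniform vertex. This predicts noisy parities with error below $1/3$ in time $O(N^C)$, where $C$ does not depend on $k$. If $g$ were consistent for the models of every $k$, the hypothesis would fail.
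\end{proof}

\subsection{The Minimax Error for SBM}
\subsubsection{Preliminary Estimates}
Fix $a\ne b$ and put
\[
\theta_k=\log\frac{p_{ak}(1-p_{bk})}{p_{bk}(1-p_{ak})},\qquad\nu_k=\log\frac{1-p_{ak}}{1-p_{bk}} .
\]
Regularity gives $|\theta_k|\le C$, $|\nu_k|\le C\rho$ and $|J_{ab}'(t)|\le C\rho$. Also $J_{ab}(0)=J_{ab}(1)=0$, and
\[
J_{ab}(1/2)\ge\frac\rho2\sum_k\pi_k\big(\sqrt{B_{ak}}-\sqrt{B_{bk}}\big)^2\ge c\rho .
\]
Hence $c\rho\le J\le C\rho$, and a maximizer $t_{ab}$ of $J_{ab}$ lies in $[c,1-c]$.

For a vertex $j$ and $i\ne j$, let $Z_i=\mathbf 1_{\{i\in T\}}(\theta_{Y_i}A_{ij}+\nu_{Y_i})$. This is the log likelihood ratio between $Y_j=a$ and $Y_j=b$ in what the oracle learns from vertex $i$. Given $Y_j$, the $Z_i$ are independent, identically distributed and bounded by $C$. Writing $E_a$ for expectation given $Y_j=a$, we have
\begin{equation}\label{eq:mgf}
E_ae^{-tZ_i}=E_be^{(1-t)Z_i}=1-\alpha J_{ab}(t),\qquad E_aZ_i^2\le C\alpha\rho .
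\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:sbm}}
\begin{proof}
\emph{The value of the linear program.} Fix the pair $a<b$ and take $\Lambda=\lceil(\log\Delta)^2\rceil$, which is at most $n$ for large $n$. Thin $T$ to a set $T'$ at level $\alpha'=\min\{\alpha,(\log\Delta)/(nJ)\}$. Then $\alpha'\Delta\le C\log\Delta$. Consider the point
\[
\beta_i=\mathbf 1_{\{i\in T'\}}\theta_{Y_i},\qquad\beta_0=\sum_{i\in T'}\nu_{Y_i}.
\]
It uses only intact columns, so its objective value in Equation~\ref{eq:lp} does not depend on the contamination.

Define $Z_i$ with $T'$ in place of $T$. Then $\beta_0+\beta^{\top}\ta_j$ differs from $\sum_{i\ne j}Z_i$ by at most $C$. Using $x_+\le e^{tx}/t$ with $t=t_{ab}$, and then Equation~\ref{eq:mgf},
\[
E_a\ell_j\le C\Big(E_a\exp\big(-tZ_i+C\mathbf 1_{\{i\in T'\}}A_{ij}/\Lambda\big)\Big)^{n-1}
\le C\big(1-\alpha'J+C\alpha'\rho/\Lambda\big)^{n-1}\le Ce^{-\alpha'nJ}.
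\]
The same bound holds given $Y_j=b$, with $1-t$ in place of $t$. Moreover, $e^{-\alpha'nJ}=\max\{e^{-\alpha nJ},1/\Delta\}$ and $\Lambda^3E\|\beta\|_1\le C\Lambda^3\alpha'n\le Cn(\log\Delta)^7/\Delta$. So the optimal value $\mathrm{OPT}$ of Equation~\ref{eq:lp} satisfies
\[
E\,\mathrm{OPT}\le u:=Cn\Big(e^{-\alpha nJ}+\frac{(\log\Delta)^7}\Delta\Big),
\]
and $u\ge n/\Delta\ge1$ for large $n$.

\emph{Rounding.} Now let $(\beta,\beta_0)$ be the optimal solution. At most $2\,\mathrm{OPT}$ training vertices have $\ell_j>1/2$. For any other training vertex in the two classes, put $m_j=\sum_i|\beta_i|\tA_{ij}$. Then
\[
y_j\Lambda^2(\beta_0+\beta^{\top}\ta_j)\ge\Lambda^2/2+\Lambda m_j .
\]
The rounding errors $\zeta_i=z_i-\Lambda^2\beta_i$ are independent and centered, with $|\zeta_i|\le1$ and variance at most $\Lambda^2|\beta_i|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $Ee^{\pm\zeta_i/\Lambda}\le e^{|\beta_i|}$. So the probability, over the rounding, that $h_\Lambda$ errs at $j$ is at most
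\[
\Pr\Big(-y_j\sum_i\zeta_i\tA_{ij}\ge\Lambda^2/2+\Lambda m_j\Big)\le e^{m_j}e^{-\Lambda/2-m_j}=e^{-\Lambda/2}.
\]
Thus $E\,\train(h_\Lambda)\le2u+ne^{-\Lambda/2}\le3u$ for large $n$. Also $E\|z\|_1=\Lambda^2E\|\beta\|_1\le u/\Lambda$. The code length is a concave increasing function of $s=\|z\|_1$. By Jensen's inequality and $u\ge n/\Delta$,
\[
E\kappa(h_\Lambda)\le\frac u\Lambda\big(\log(1+2\Lambda\Delta)+3\big)+2\le3u .
\]

\emph{Generalization.} Every rule that Algorithm 3 can produce compares $z^{\top}\ta_j$ with a threshold. The threshold can be taken to be an integer of absolute value at most $s+1$. There are at most $\binom{2n+s-1}s\le e^s(1+2n/s)^s$ integer vectors with $\|z\|_1=s$. Summing over all such vectors and thresholds,
\[
\sum_he^{-\kappa(h)}\le\sum_{s\ge0}(2s+3)e^{-2s-2}<1 .
\]
By Equation~\ref{eq:fast}, the selected rule satisfies $E\,\test\le3E[\train(h_\Lambda)+\kappa(h_\Lambda)]\le18u$. If $g_3$ errs at $v$, then some comparison that involves $Y_v$ errs at $v$. Summing over the pairs of classes proves Equation~\ref{eq:upper}.

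\emph{A lower bound for the oracle.} Let the pair $a,b$ attain $J$, and let $t=t_{ab}$. Let $\mu_a$ and $\mu_b$ be the laws, under the two classes, of the oracle's data from $k-1$ vertices. Then $Z=\log(\mu_a/\mu_b)$ is a sum of $k-1$ of the $Z_i$. Under the tilted law
\[
\mu_t=\mu_a^{1-t}\mu_b^t/(1-\alpha J)^{k-1},
\]
the $Z_i$ are still independent. They have mean zero because $t$ is an interior maximizer of $J_{ab}$. They have second moment at most $C\alpha\rho$, by Equation~\ref{eq:mgf} and $|Z_i|\le C$. Since $\min\{\mu_a,\mu_b\}\ge\mu_a^{1-t}\mu_b^te^{-|Z|}$, Jensen's inequality gives
\begin{equation}\label{eq:testing}
O_k\ge c\sum\min\{\mu_a,\mu_b\}\ge c(1-\alpha J)^{k-1}e^{-C\sqrt{\alpha\rho k}}
\ge c\exp\big(-\alpha kJ-Ck\alpha^2\rho^2-C\sqrt{\alpha\rho k}\big).
\end{equation}
The last step uses $1-\alpha J=E_ae^{-tZ_i}\ge e^{-C}$.

\emph{The minimax lower bound.} First take
\[
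k=\min\Big\{n,\ \Big\lfloor\frac{\log(1/\alpha)}{\log(1+\rho)}\Big\rfloor\Big\},
\]
which is at least $1$ because $\alpha(1+\rho)\le1$. Using $\rho/2\le\log(1+\rho)\le\rho$, we have $\alpha\rho k\le2\alpha\log(1/\alpha)\le1$ and $k\ge\min\{n,p/(2\rho)\}$. Equation~\ref{eq:testing} gives $O_k\ge c$, and Lemma~\ref{lem:mask} gives $\Lmin\ge cp^2/\Delta$.

If $\alpha nJ>\log\Delta$, this already proves Equation~\ref{eq:lower}. Otherwise $n\alpha^2\rho^2\le C(\log\Delta)^2/n$ is bounded. Then Lemma~\ref{lem:mask} and Equation~\ref{eq:testing} with $k=n$ give $\Lmin\ge cp\,e^{-\alpha nJ-C\sqrt{\alpha\Delta}}$, and averaging the two bounds proves Equation~\ref{eq:lower}.

The last assertion of the theorem follows because $\alpha nJ$ is of order $\alpha\Delta$.
\end{proof}

\end{document}
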